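\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{Computing Bounded-Degree Polynomials on Fixed-Dimension Reed-Solomon Codes with $(1+o(1))\log q$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message $\f\in\F_q^k$ is stored under a full-length Reed-Solomon code, one symbol per server. A user wants a polynomial $g(\f)$, and each server may send one function of its own symbol. Blackwell and Wootters stated a lower bound of $2\log q-O(1)$ bits for quadratic monomials, and asked whether monomials of degree $d$ need about $d\log q$ bits.

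We show that for fixed $k$ and $d$, \emph{every} polynomial of degree $d$ can be computed with $(1+o(1))\log q$ bits as $q\to\infty$. This is optimal. It holds over all finite fields, prime fields included, and any constant fraction of the servers is enough. In particular, the quadratic lower bound does not hold as stated.

We also give two restrictions under which a product of $d$ distinct message symbols is expensive. If the servers send polynomials of degree at most $r$ over the prime subfield, then $(d/r)\log q$ bits are necessary, and $(\lceil d/r\rceil+o(1))\log q$ bits suffice as the extension degree grows. The upper bound is tight when $r\le 2$, $r\mid d$ or $r\ge d$. If $d=k$ is large and only $O(k)$ nonzero evaluation points are available, then $\Omega(k\log q)$ bits are needed even to distinguish two nonzero values of the product.
\end{abstract}

\section{Introduction}

In a Reed-Solomon (RS) code, a message $\f=(f_0,\dots,f_{k-1})\in\F_q^k$ is read as the polynomial $f(x)=\sum_i f_ix^i$, and the server indexed by $\alpha\in\F_q$ stores $f(\alpha)$. A user who wants one value $g(\f)\in\F_q$ can download $k$ symbols and interpolate. This costs $k\log q$ bits, although the answer is only $\log q$ bits long. (Logarithms are base two.)

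For certain linear $g$, the theory of regenerating codes closes this gap~\cite{GW17,TYB17,CT22}. Blackwell and Wootters~\cite{BW26} took up the non-linear case. Their main theorem asserts that a product $f_if_j$ with $i\ne j$ costs $2\log q-O(1)$ bits, as much as its two factors together. They also prove a bound of $2\log q$ for servers that are linear over the prime subfield. They raise the conjecture that monomials of degree $d$ cost about $d\log q$ bits, and they ask about general quadratics and about recovering a single message symbol. These are all instances of one question:

\begin{center}\itshape
How does the bandwidth needed to compute a polynomial\\ of RS-encoded data grow with its degree?
\end{center}

\paragraph{Main Result in a Nutshell.}
For fixed dimension, large fields and enough servers, it does not grow at all. Every polynomial of bounded degree costs $(1+o(1))\log q$ bits. The conjectured $d\log q$ is correct for a different measure of cost, in which each downloaded symbol is weighted by the degree of the function that produced it.

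\subsection{Evaluation Schemes}

Throughout, $q=p^e$ with $p$ prime.

\begin{definition}[Scheme]
A \emph{scheme} for $g:\F_q^k\to\F_q$ on a server set $S\subseteq\F_q$ consists of leakage functions $\lambda_\alpha:\F_q\to\{0,1\}^{t_\alpha}$, with $t_\alpha\ge0$, such that the transcript $(\lambda_\alpha(f(\alpha)))_{\alpha\in S}$ determines $g(\f)$ for every $\f$. Its \emph{bandwidth} is $\sum_\alpha t_\alpha$.
\end{definition}

Schemes are deterministic and exact, and the servers hear nothing from the user or from each other. A $t$-bit, $s$-server scheme in the sense of~\cite{BW26} is a scheme of bandwidth $t$ on each set $S$ of size $s$.

\begin{definition}[Leakage degree]
A scheme has \emph{leakage degree $r$} if the servers send symbols of $\F_p$, each of which is a polynomial of degree at most $r$ in the $e$ coordinates of $f(\alpha)$ over $\F_p$. Each symbol counts as $\log p$ bits.
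\end{definition}

\subsection{Our Results}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $k\ge2$, $d\ge1$ and an integer $n>\delta:=d(k-1)$. For every sufficiently large prime power $q$ there is a set $S\subseteq\F_q^*$ of $n^2$ servers on which every $g\in\F_q[X_0,\dots,X_{k-1}]$ of degree at most $d$ has a scheme of bandwidth at most
\[
\left(\Big(\frac{n}{n-\delta}\Big)^2+o(1)\right)\log q .
\]
The $o(1)$ term tends to zero as $q\to\infty$, uniformly in $p$ and $g$.
\end{theorem}

\begin{corollary}\label{cor:dense}
Fix $k,d$ and $\sigma>0$. On every $S\subseteq\F_q$ with $|S|\ge\sigma q$, the least bandwidth of a scheme for a nonconstant polynomial of degree at most $d$ is $(1+o(1))\log q$ as $q\to\infty$.
\end{corollary}

For fixed $k$ and $s\ge\sigma q$, this answers the questions above in the model of~\cite{BW26}. It also contradicts their main theorem, which is stated for all $s\ge3$. Remark~\ref{rem:gap} locates the gap in that proof. We make no claim about worst-case server sets of size $o(q)$.

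The lower bound of~\cite{BW26} for linear leakage is correct. It is the case $d=2$, $r=1$ of the following trade-off.

\begin{theorem}[Degree versus bandwidth]\label{thm:degree}
Let $g$ be a product of $d\le k$ distinct message symbols. Let $t_r$ be the least bandwidth of a scheme for $g$ on $S=\F_q$ with leakage degree $r$.
\begin{enumerate}[label=(\alph*)]
\item For every $q$, we have $t_r\ge(d/r)\log q$. More precisely, the degrees of the downloaded $\F_p$-symbols sum to at least $de$.
\item For every $q$, we have $t_2\ge\lceil d/2\rceil\log q-d\log(8d)$.
\item For fixed $k,d,r$, we have $t_r\le(\lceil d/r\rceil+o(1))\log q$ as $e\to\infty$, uniformly in $p$.
\end{enumerate}
Hence $t_r=(\lceil d/r\rceil+o(1))\log q$ as $e\to\infty$ whenever $r\le2$, $r\mid d$ or $r\ge d$.
\end{theorem}

Our last result shows that the number of servers matters. In the \emph{multiplicative Shamir} scheme of~\cite{BW26}, a secret $\gamma\in\F_q^*$ is shared by evaluating a uniformly random $f$ with $f_0f_1\cdots f_{k-1}=\gamma$. Blackwell and Wootters observe that it is not leakage resilient for $k=2$ and $q=7$, and ask about larger parameters.

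\begin{theorem}[Few servers]\label{thm:few}
Let $c\ge1$ be an integer, let $q\ge2^{4c+4}$, and let $S\subseteq\F_q^*$ have size at most $c\lfloor k/2\rfloor$. Fix arbitrary leakage functions on $S$ that output $t$ bits in total. Under multiplicative Shamir sharing, the transcripts of any two secrets have statistical distance at most $2^t q^{\,1-k/2^{c+4}}$. In particular, every scheme for $f_0\cdots f_{k-1}$ on $S$ has bandwidth at least $(k/2^{c+4}-1)\log q$.
\end{theorem}

Thus at any constant rate and in any characteristic, multiplicative Shamir sharing tolerates the leakage of a small constant fraction of every share, with error $q^{-\Omega(k)}$ as $k\to\infty$. The same product costs at most $(4+o(1))\log q$ bits on $4k^4$ well-chosen servers, by Theorem~\ref{thm:main}, when $k$ is fixed and $q\to\infty$.

\begin{remark}[The quadratic lower bound]\label{rem:gap}
The gap is in the reduction from ``mQM'' to ``pQM'' in~\cite{BW26}. A leakage set $T_i$ at the server $\alpha_i$ is converted into a set $V_i$. Unwinding the definitions, $V_i$ consists of the values $h(1)$ of the lines $h$ under consideration with $h(\alpha_i)\in T_i$. One value of the leaked bit is handled by the implication $h(\alpha_i)\in T_i\Rightarrow h(1)\in V_i$. The other value is treated as symmetric, but it requires $h(\alpha_i)\notin T_i\Rightarrow h(1)\notin V_i$. This fails for $\alpha_i\ne1$, because two lines can agree at $1$ and leak different bits.

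The simplest case can be checked without the rest of this paper. Let $k=2$, let $p$ be odd, let $\zeta$ generate $\F_q^*$, and put $m=\lceil\sqrt e\rceil$. For $u=\zeta^i$ and $v=\zeta^{mj}$ with $0\le i,j<m$, the server $u/v$ squares its symbol, as in \cite[Remark 3]{SW21}, and sends the trace
\[
\mathrm{Tr}\big(v^2f(u/v)^2\big)=\mathrm{Tr}(v^2f_0^2)+2\,\mathrm{Tr}(uvf_0f_1)+\mathrm{Tr}(u^2f_1^2)\in\F_p.
\]
Since $f_0=f(0)$ and $2f_1^2=f(1)^2+f(-1)^2-2f(0)^2$, another $4m$ traces reveal all the outer terms. The middle terms then determine $f_0f_1$. The total is $e+O(\sqrt e)$ symbols of $\F_p$.
\end{remark}

\subsection{Technical Overview}

Taking local powers reaches only very special polynomials. For $k\ge3$, every linear combination of the squares $f(\alpha)^2$ has a coefficient of $f_0f_2$ that is twice its coefficient of $f_1^2$. So even $f_0f_2$ requires a new local operation.

\paragraph{Step 1: Differentiating a symbol.}
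Write field elements in a large base $\theta$, and pretend that $\theta$ is a variable. The server at $\alpha=(a-\theta)/\beta$ can differentiate its symbol with respect to $\theta$. By the chain rule,
\[
-\beta\,\partial_\theta\big(f(\alpha)\big)=f'(\alpha)-\beta\,(\partial_\theta f)(\alpha).
\]
Up to a multiple of $\beta$, the server now knows $f'(\alpha)$, and similarly every higher derivative. Applying $g$ to these gives a value $H(\alpha,\beta)$ of a low-degree polynomial with $H(0,0)=g(\f)$.

\paragraph{Step 2: Recovering $H(0,0)$.}
Take $\beta=b-\eta$, and let $(a,b)$ range over an $n\times n$ grid of small elements. The missing value sits at $(a,b)=(\theta,\eta)$. An RS repair scheme in each of the two variables recovers it with about $\log q$ bits.

\paragraph{Step 3: Coping with errors.}
A finite field has no nonzero derivation, so Step 1 incurs errors, caused by carries and modular reduction. The user can learn these errors cheaply, but the servers cannot. When a server multiplies an erroneous value by its symbol $y$, the error $\rho$ becomes $y\rho$, which costs a whole symbol to learn.

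To avoid this, we cut the digits of the product into blocks. For each block we rerun the earlier computation with a multiplier that moves this block to the leading position. The errors in all these runs are combinations of one short list of elements $\omega$. The user therefore needs only the \emph{leading} block of each $y\omega$, and the same data corrects every run.

\paragraph{Step 4: Iterating.}
Sending even these leading blocks separately would be too expensive. We keep the list in the form of a \emph{chain}, in which almost every term is a simple combination of earlier ones. Each block can then be inferred from earlier blocks and its own boundary. The new errors again form a chain, so the construction can be repeated, with smaller blocks each time.

\subsection{Related Work}

\subsubsection{Repair and linear functions}
Guruswami and Wootters~\cite{GW17} repair RS codes using traces. Tamo, Ye and Barg~\cite{TYB17} attain the cut-set bound. Con and Tamo~\cite{CT22} attain it asymptotically over prime fields, with servers that send leading digits. Our Step 2 is a two-variable version of these ideas. Other linear functions are treated in~\cite{SW21,KKKLW}, in regimes where $k$ is large. We know of no published scheme that improves on $k\log q$ for general polynomials when $k$ is fixed.

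\subsubsection{Secret sharing}
Local multiplication of Shamir shares goes back to~\cite{BGW88}. Fosli, Ishai, Kolobov and Wootters~\cite{FIKW22} evaluate polynomials at high download rate, but there the inputs are shared separately. Here a server holds only one linear combination of the inputs.

Benhamouda, Degwekar, Ishai and Rabin~\cite{BDIR18} began the study of local leakage for ordinary Shamir sharing over prime fields. One-bit resilience has recently been obtained below rate $1/2$~\cite{SW26,Ngu26} and then at every positive rate~\cite{LLR26}. Over binary fields it fails~\cite{GW17}, whereas Theorem~\ref{thm:few} covers them. The proof of that theorem uses the method of Babai, Nisan and Szegedy~\cite{BNS92}, whose bounds were applied to leakage resilience by Kumar, Meka and Sahai~\cite{KMS19}.

\subsubsection{Digit constructions}
Our two-dimensional digit arrays resemble the sets of Konyagin and \L aba~\cite{KL06}, which are almost closed under both addition and a transcendental dilation. Manners~\cite{Man18} used fractional parts to produce correlations among linear forms modulo $p$ that polynomial identities do not predict. Theorem~\ref{thm:degree}(a) is a degree count in the style of the Chevalley--Warning theorem.

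\subsection{Open Questions}
\begin{itemize}
\item Does Corollary~\ref{cor:dense} hold for every $S$ with $|S|\to\infty$?
\item Is $\lceil d/r\rceil$ the right constant in Theorem~\ref{thm:degree} for all $r$? The first open case is $d=4$, $r=3$.
\item How many servers are needed before $f_0\cdots f_{k-1}$ costs $O(\log q)$ bits? The answer is superlinear in $k$ and at most $O(k^4)$.
\end{itemize}

\section{Preliminaries}

\subsection{Digits}
We work over a field $K=R/(\pi)$, in two settings at once.
\begin{itemize}
\item \emph{Integer setting:} $R=\mathbb Z$, $\tau=2$, $\pi=p$, and $|\cdot|$ is the usual absolute value. The digits are $0$ and $1$.
\item \emph{Polynomial setting:} $R=\F_p[\tau]$, $\pi$ is irreducible of degree $e$, and $|x|=p^{\deg x}$. The digits are the elements of $\F_p$.
\end{itemize}
Define $L$ by $|K|=|\pi|=|\tau|^L$. Distinct elements of $R$ are at distance at least $1$. We will often use the consequence that \emph{an element of $R$ known up to an error less than $1/2$ is known exactly}.

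An element $\xi$ of the fraction field of $R$ has an integer (or polynomial) part $\lfloor\xi\rfloor\in R$. Its fractional part $\xi-\lfloor\xi\rfloor$ has a digit expansion in $\tau^{-1},\tau^{-2},\dots$, whose first $m$ digits determine it up to error $|\tau|^{-m}$. For $x\in K$, let $\fr{x}$ be the fractional part of $\tilde x/\pi$, where $\tilde x\in R$ is any lift of $x$. The map $x\mapsto\fr{x}$ is $R$-linear modulo $R$. The digits of $\fr{\tau x}$ are those of $\fr{x}$ with the first one removed.

\subsection{Parameters and Chains}
We let $L\to\infty$. Put $W=\lceil\log L\rceil$ and $h=W^2$. Let $N$ be the least multiple of $W^{\lceil\log W\rceil}$ with $N^2\ge L+h$. Then $N^2=(1+o(1))L$, and every fixed power of $W$ divides $N$ once $L$ is large. Set
\[
\theta=\tau^N,\qquad \eta=\tau^W .
\]
The notation $\tO(\cdot)$ hides a factor $W^{O(1)}$. Implied constants depend only on the fixed parameters, such as $k$, $d$ and $n$. They never depend on $p$, on $g$, on the message or on any multiplier. They will grow a bounded number of times during the construction.

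\begin{definition}[Light combination]
A finite family of polynomials $c_\iota\in R[T]$ is \emph{light} if their degrees are $O(1)$ and the absolute values of all their coefficients sum to at most $|\tau|^{O(W)}$. We then call $\sum_\iota c_\iota(\theta)x_\iota$ a \emph{light combination} of the elements $x_\iota\in K$.
\end{definition}

Since $N^{O(1)}\le|\tau|^{O(W)}$, a sum of $N^{O(1)}$ light combinations is light. So is a light combination of light combinations.

\begin{definition}[Chain]
A \emph{chain} is a sequence of $\tO(N)$ elements of $K$ with $\tO(1)$ positions marked as \emph{free}, such that every other term is a light combination of earlier terms.
\end{definition}

The terms of our chains may depend on the message, but their lengths and free positions will not. If the user knows some elements, and knows that one of them is a light combination of the others, then it can find such a combination by exhaustive search.

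\subsection{The Servers}
A \emph{grid} is a set $A\times B$, where $A,B\subseteq R$ each consist of $n$ elements of absolute value at most $|\tau|^{O(1)}$. For $P=(a,b)$ in the grid, put
\[
\beta_P=b-\eta,\qquad \alpha_P(T)=\frac{a-T}{\beta_P},\qquad \alpha_P=\alpha_P(\theta)\in K^*.
\]
``Server $P$'' is the server indexed by $\alpha_P$. These servers are distinct. Indeed, an equation $(a-\theta)(b'-\eta)=(a'-\theta)(b-\eta)$ in $K$ also holds in $R$, because both sides are much smaller than $\pi$. Comparing sizes then gives $b=b'$ and $a=a'$.

Let $\ell_a$ and $\ell'_b$ be the Lagrange basis polynomials of $A$ and $B$. We say that $G\in K[U,V]$ has \emph{bidegree} $(\delta_1,\delta_2)$ if $\deg_UG\le\delta_1$ and $\deg_VG\le\delta_2$.

\begin{observation}\label{obs:interp}
There are $\Delta\in R$, nonzero in $K$ and with $|\Delta|\le|\tau|^{O(W)}$, and a light family $I_{i,i',P}\in R[T]$, with the following properties. For $i\le\delta$, the polynomial $\Delta\alpha_P(T)^i$ lies in $R[T]$ and is light. For every $G=\sum G_{i,i'}U^iV^{i'}$ of bidegree $(\delta,\delta)$,
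\[
\Delta G_{i,i'}=\sum_P I_{i,i',P}(\theta)\,G(\alpha_P,\beta_P).
\]
\end{observation}
\begin{proof}
Since $n>\delta$, interpolating in $U$ and then in $V$ gives
\[
G(U,V)=\sum_{P=(a,b)}G(\alpha_P,\beta_P)\,\ell_a(\theta+\beta_PU)\,\ell'_b(\eta+V).
\]
Let $\Delta$ be the product of all $\beta_P^\delta$ and of all nonzero differences within $A$ and within $B$. Then $0<|\Delta|<|\pi|$. Let $I_{i,i',P}$ be the coefficient of $U^iV^{i'}$ in $\Delta\,\ell_a(T+\beta_PU)\,\ell'_b(\eta+V)$.
\end{proof}

We write $F^{[j]}$ for the Hasse derivative, defined by $F(U+\eps)=\sum_jF^{[j]}(U)\eps^j$. For polynomials in $U$ and $V$, it is taken in $U$. Note that $f^{[i]}(0)=f_i$.

\section{Differentiating a Block of Digits}\label{sec:block}

In this section $M$ is a fixed positive power of $W$, and $\nu=N/M$.

\subsection{Windows and Frames}
For $x\in K$ and $i,j\ge0$, let $x[i,j]$ be the first digit of $\fr{\tau^i\theta^jx}$. This lays out the digits of $\fr x$ in rows, with row $j$ starting at digit number $jN+1$.

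\begin{definition}
The \emph{window} of $x$ consists of the digits $x[i,j]$ with $0\le i,j<\nu+h$. The \emph{frame} of $x$ is the part of the window in which $i$ or $j$ lies outside $[h,\nu)$.
\end{definition}

A window has $O(\nu^2)$ digits, and a frame has $O(h\nu)$. Define
\[
w(x)=\tau^\nu\fr{x}-\fr{\tau^\nu x}=\sum_{i<\nu}x[i,0]\,\tau^{\nu-1-i},
\qquad
F_x(T)=\sum_{j<\nu}w(\theta^jx)\,T^{-j}.
\]

Consider a light combination $x=\sum_\iota c_\iota(\theta)x_\iota$, with $c_\iota=\sum_lc_{\iota l}T^l$. In this section the $c_\iota$ are regarded as known. For $0\le j<\nu$ put
\[
\xi_j=\sum_{\iota,l}c_{\iota l}\fr{\theta^{j+l}x_\iota},\qquad
\xi'_j=\sum_{\iota,l}c_{\iota l}\fr{\tau^\nu\theta^{j+l}x_\iota}.
\]
These have absolute value at most $|\tau|^{O(W)}$, and
\begin{equation}\label{eq:cong}
\xi_j\equiv\fr{\theta^jx},\qquad \xi'_j\equiv\fr{\tau^\nu\theta^jx}\pmod R.
\end{equation}
The frames of the $x_\iota$ contain the first $h$ digits of every fractional part in these sums. They therefore determine $\xi_j$ and $\xi'_j$ up to error $|\tau|^{O(W)-h}=o(1)$. Shifting the index of summation gives
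\begin{equation}\label{eq:shift}
\sum_\iota c_\iota(T)F_{x_\iota}(T)=\sum_{j<\nu}(\tau^\nu\xi_j-\xi'_j)\,T^{-j}+E(T),
\end{equation}
where
\[
E(T)=\sum_{\iota,l}c_{\iota l}\sum_{j<l}\big(w(\theta^jx_\iota)-w(\theta^{\nu+j}x_\iota)\,T^{-\nu}\big)\,T^{l-j}.
\]
Since $l=O(1)$, the frames of the $x_\iota$ determine $E$ exactly.

\begin{lemma}\label{lem:window}
If $x$ is a light combination of the $x_\iota$, then the window of $x$ is determined by the frame of $x$ and the windows of the $x_\iota$.
\end{lemma}
\begin{proof}
It is enough to find $w(\theta^jx)$ for $j<\nu$. We have
\[
w(\theta^jx)=\sum_{\iota,l}c_{\iota l}\,w(\theta^{j+l}x_\iota)-\tau^\nu\big(\xi_j-\fr{\theta^jx}\big)+\big(\xi'_j-\fr{\tau^\nu\theta^jx}\big).
\]
The windows give the sum. The two differences lie in $R$ by~\eqref{eq:cong}. The frames give them up to error $o(1)$, and hence exactly.
\end{proof}

\subsection{The Block Operators}
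A \emph{block} is a pair $u=(u_1,u_2)\in\{0,\nu,\dots,N-\nu\}^2$, so there are $M^2$ blocks. Multiplication by $\mu_u=\tau^{u_1}\theta^{u_2}$ moves the $\nu\times\nu$ square of digits at $u$ to the corner of the array. The next operator moves the corner back to $u$ and replaces $\theta$ by
\[
\Theta=\theta+\eps .
\]
Here $\eps$ is a formal variable, and we compute modulo $\eps^{\delta+1}$. Define
\[
J^0_u(x)=\pi\,\tau^{-u_1-\nu}\,\Theta^{-u_2}F_x(\Theta),\qquad J_u(x)=\lfloor J^0_u(x)\rfloor ,
\]
where the integer part is taken in each coefficient of $\eps$. We regard $J_u(x)$ as having coefficients in $R$ or, after reduction, in $K$.

The \emph{sketch} of $x$ consists of its frame, together with the first $hN$ digits of the fractional part of every coefficient of every $J^0_u(x)$. A sketch has $\tO(N)$ digits. The window of $x$ determines the sketch of $x$ and every $J_u(x)$.

\begin{lemma}\label{lem:operator}
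There is a chain $\mathcal B$, depending only on $K$ and $M$, such that the following hold for light families.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\sum_\iota c_\iota(\theta)x_\iota=0$. Then for every block $u$, each coefficient of $\sum_\iota c_\iota(\Theta)J_u(x_\iota)$ is a light combination of $\mathcal B$, and is determined by the sketches of the $x_\iota$.
\item Suppose that $x\in K$ satisfies $\mu_ux=\sum_\iota c_{u\iota}(\theta)x_{u\iota}$ for every block $u$. Then
\[
\sum_{u,\iota}c_{u\iota}(\theta)\,J_u(x_{u\iota})\big|_{\eps=0}\;-\;x
\]
is a light combination of $\mathcal B$, and is determined by the sketches of the $x_{u\iota}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The chain.} Call an integer $m$ a \emph{border exponent} if $\nu\mid m$, or if $\lfloor m/N\rfloor$ is within $h$ of a multiple of $\nu$. Let $\mathcal B$ list $1,\tau,\dots,\tau^{N-1}$, and then the elements $\lfloor\pi\tau^{-m}\rfloor$ for the border exponents $m\in[0,N^2]$, in decreasing order of $m$. Its length is $O(hMN)$. For $m\notin[0,N^2]$, the element $\lfloor\pi\tau^{-m}\rfloor$ is zero in $K$.

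By expanding in digits, every element of $R$ of absolute value at most $|\tau|^{O(N)}$ is a light combination of the first $N$ terms. Given a border exponent $m$, let $m'=m+N$ if $\nu\mid m$, and let $m'=m+1$ otherwise. Then $m'$ is a border exponent, and
\[
\big|\lfloor\pi\tau^{-m}\rfloor-\tau^{m'-m}\lfloor\pi\tau^{-m'}\rfloor\big|<|\theta| .
\]
As $\tau^{m'-m}\in\{\theta,\tau\}$, the list $\mathcal B$ is a chain whose only free term is $1$.

Call a quantity \emph{tame} if it has the form $\sum_m\kappa_m\pi\tau^{-m}+\kappa'$, where the $m$ are border exponents, $\kappa_m\in R$, $\sum_m|\kappa_m|\le|\tau|^{O(W)}$ and $|\kappa'|\le|\tau|^{O(N)}$. A tame element of $R$ reduces to a light combination of $\mathcal B$: replace each $\pi\tau^{-m}$ by its integer part, and expand what remains in digits.

\emph{Part (a).} Apply~\eqref{eq:shift} with $x=0$. By~\eqref{eq:cong}, the $\xi_j$ and $\xi'_j$ lie in $R$, so the frames determine them. The frames therefore determine
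\[
\sum_\iota c_\iota(\Theta)J^0_u(x_\iota)=\pi\tau^{-u_1-\nu}\Theta^{-u_2}\Big(\sum_{j<\nu}(\tau^\nu\xi_j-\xi'_j)\Theta^{-j}+E(\Theta)\Big).
\]
Expand each power as $\Theta^{-i}=\sum_{l\le\delta}\binom{-i}{l}\theta^{-i-l}\eps^l$. The binomial coefficients have absolute value at most $N^{O(1)}$. The sum over $j$ contributes multiples of $\pi\tau^{-m}$ with $\nu\mid m$. After each $w(\cdot)$ is expanded in digits, $E$ contributes multiples of $\pi\tau^{-m}$ with $\lfloor m/N\rfloor$ within $O(1)$ of $u_2$ or $u_2+\nu$. So every coefficient is tame.

Replacing $J^0_u$ by $J_u$ changes each coefficient by at most $|\tau|^{O(N)}$. The sketches determine this change up to error $|\tau|^{O(N)-hN}=o(1)$. The resulting coefficients are tame and lie in $R$, and so they are determined exactly.

\emph{Part (b).} Apply~\eqref{eq:shift} to each $\mu_ux$, obtaining $\xi_{u,j}$, $\xi'_{u,j}$ and $E_u$. As $u$ and $j$ vary, $m=u_1+N(u_2+j)$ runs once through the multiples of $\nu$ in $[0,N^2)$. Write $\zeta_m=\xi_{u,j}$ and $\zeta'_{m+\nu}=\xi'_{u,j}$. By~\eqref{eq:cong}, both $\zeta_m$ and $\zeta'_m$ are congruent to $\fr{\tau^mx}$ modulo $R$. Summing over the blocks gives
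\begin{align*}
\sum_{u,\iota}c_{u\iota}(\theta)J^0_u(x_{u\iota})\big|_{\eps=0}-\pi\zeta_0
={}&\sum_{0<m<N^2,\ \nu\mid m}(\zeta_m-\zeta'_m)\,\pi\tau^{-m}\\
&+\sum_u\pi\tau^{-u_1-\nu}\theta^{-u_2}E_u(\theta)-\pi\tau^{-N^2}\zeta'_{N^2}.
\end{align*}
The element $\pi\zeta_0$ lies in $R$ and is a lift of $x$. The differences $\zeta_m-\zeta'_m$ lie in $R$, so the frames determine them. The sum over $u$ is tame and determined by the frames, as in (a). The last term has absolute value at most $|\tau|^{L-N^2+O(W)}=o(1)$. So the right side is tame and is known up to error $o(1)$. Now replace $J^0_u$ by $J_u$ as in (a).
\end{proof}

\section{A Key Lemma}\label{sec:key}

From now on the \emph{message} is a list of $O(1)$ polynomials over $K$ of degree less than $k$, and server $P$ holds their values at $\alpha_P$. We allow a list in order to handle extension fields of small degree later. The letter $f$ denotes any one polynomial in the list.

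\begin{definition}[Shareable]\label{def:share}
Let $\Phi\in K[U]$ be a polynomial that depends on the message. It is \emph{shareable in bidegree $(\delta_1,\delta_2)$} if each server $P$ can compute, from its own data,
\begin{itemize}
\item a chain $\mathcal C_P$, and a \emph{header} of $o(N^2)$ digits that determines $\mathcal C_P$;
\item for every $c\in K$, a \emph{share} $z_{c,P}\in K$ and a \emph{hint} of $\tO(N)$ digits,
\end{itemize}
such that the following holds. To every message and every $c$ we can assign $H\in K[U,V]$ of bidegree $(\delta_1,\delta_2)$, with $H(U,0)=c\,\Phi(U)$, so that each error
\[
z_{c,P}-H(\alpha_P,\beta_P)
\]
is a light combination of $\mathcal C_P$, and is determined by all the servers' headers and their hints for $c$.
\end{definition}

The chains and headers do not depend on $c$. This is what lets us use many multipliers at once.

\begin{lemma}\label{lem:key}
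Let $\Phi$ be shareable in bidegree $(\delta_1,\delta_2)$, and let $j\ge0$. Put $\delta_1'=\delta_1+k-1$, and suppose that $\delta_1'\le\delta$ and $\delta_2+j\le\delta$. Then $(f\Phi)^{[j]}$ is shareable in bidegree $(\delta_1',\delta_2+j)$.
\end{lemma}

\begin{proof}
Choose an integer constant $C$ such that each $\mathcal C_P$ has at most $W^CN$ terms, of which at most $W^C$ are free. Apply Section~\ref{sec:block} with $M=W^{C+3}$. Write $y_P=f(\alpha_P)$.

\paragraph{The header.}
Server $P$ appends to its old header the window of $y_P\omega$ for each free term $\omega$ of $\mathcal C_P$, and the frame of $y_P\omega$ for every other term. This adds
\[
O(W^C\nu^2+W^CN\cdot h\nu)=O(N^2/W)
\]
digits. The old header determines $\mathcal C_P$, so the user can write each non-free term as a light combination of earlier ones. These equations remain true after multiplication by $y_P$. By Lemma~\ref{lem:window} and induction along the chain, the user obtains the window of every $y_P\omega$. It therefore knows the sketch of $y_P\omega$ and every $J_u(y_P\omega)$.

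\paragraph{The chain.}
Let $\mathcal C'_P$ begin with $\Delta^{-2}\mathcal B$. Then, for each term $\omega$ of $\mathcal C_P$ in order, append all coefficients of $J_u(y_P\omega)$ for all blocks $u$. Mark them as free if $\omega$ is free. The new header determines $\mathcal C'_P$.

Suppose that $\omega=\sum_\iota c_\iota(\theta)\omega_\iota$ is a light combination of earlier terms. By Lemma~\ref{lem:operator}(a), the coefficients of
\[
J_u(y_P\omega)-\sum_\iota c_\iota(\Theta)J_u(y_P\omega_\iota)
\]
are light combinations of $\mathcal B$, and hence of $\Delta^{-2}\mathcal B$. Also $c_\iota(\Theta)=\sum_lc_\iota^{[l]}(\theta)\eps^l$, and the $c_\iota^{[l]}$ form a light family. So each non-free term of $\mathcal C'_P$ is a light combination of earlier terms. Each old term produced $O(M^2)=\tO(1)$ new ones, so $\mathcal C'_P$ is a chain.

\paragraph{The share and the hint.}
Fix $c$, and abbreviate $z_{u,P}=z_{\mu_uc,P}$. The new share is
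\[
z'_P=(-\beta_P)^j\,[\eps^j]\sum_uJ_u(y_Pz_{u,P}),
\]
where $[\eps^j]$ extracts a coefficient. The new hint contains, for every block $u$, the old hint for $\mu_uc$ and the sketch of $y_Pz_{u,P}$. It has $\tO(N)$ digits. Below, \emph{known} means determined by the new headers and hints.

\paragraph{The polynomial.}
Let $H_u$ be the polynomial that Definition~\ref{def:share} assigns to the multiplier $\mu_uc$, and put $G_u=f(U)H_u(U,V)$. Then $G_u$ has bidegree $(\delta_1',\delta_2)$, and $G_u(U,0)=\mu_u\,cf\Phi$. The old errors are known, so there is a known light family $\rho_{u,P,\omega}\in R[T]$ with
\begin{equation}\label{eq:values}
G_u(\alpha_P,\beta_P)=y_Pz_{u,P}-\sum_{\omega\in\mathcal C_P}\rho_{u,P,\omega}(\theta)\,y_P\omega .
\end{equation}
The right side is a light combination of elements whose sketches are known. We imitate~\eqref{eq:values} and Observation~\ref{obs:interp} with $\Theta$ in place of $\theta$, defining
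\begin{align*}
Y_{u,P}&=J_u(y_Pz_{u,P})-\sum_{\omega\in\mathcal C_P}\rho_{u,P,\omega}(\Theta)\,J_u(y_P\omega),\\
\widehat G_u(U,V)&=\Delta^{-1}\sum_{i\le\delta_1',\ i'\le\delta_2}\ \sum_QI_{i,i',Q}(\Theta)\,Y_{u,Q}\,U^iV^{i'},
\end{align*}
where $Q$ ranges over the grid. By Observation~\ref{obs:interp},
\[
\Delta^2G_u(\alpha_P,\beta_P)-\sum_{i\le\delta_1',\ i'\le\delta_2}\Delta\alpha_P(\theta)^i\beta_P^{i'}\sum_QI_{i,i',Q}(\theta)\,G_u(\alpha_Q,\beta_Q)=0 .
\]
After substituting~\eqref{eq:values}, this is a vanishing light combination of elements with known sketches. Lemma~\ref{lem:operator}(a) shows that the coefficients of
\begin{equation}\label{eq:first}
\Delta^2\big(Y_{u,P}-\widehat G_u(\alpha_P(\Theta),\beta_P)\big)
\end{equation}
are known light combinations of $\mathcal B$.

Next let $i\le\delta_1'$, and let $x$ be the coefficient of $U^i$ in $\Delta\,cf\Phi$. For every $u$ we have $\mu_ux=\sum_QI_{i,0,Q}(\theta)\,G_u(\alpha_Q,\beta_Q)$. Substitute~\eqref{eq:values} and apply Lemma~\ref{lem:operator}(b). It follows that, for
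\[
D(U)=\sum_u\widehat G_u(U,0)\big|_{\eps=0}-cf\Phi,
\]
the coefficients of $\Delta D$ are known light combinations of $\mathcal B$. Write
\[
\widehat G=\sum_u\widehat G_u-D(U)=\sum_lG^{(l)}(U,V)\,\eps^l,
\qquad
H'=\sum_{l\le j}(-V)^l\,\big(G^{(l)}\big)^{[j-l]} .
\]
By construction $G^{(0)}(U,0)=cf\Phi$. So $H'(U,0)=c\,(f\Phi)^{[j]}$, and $H'$ has bidegree $(\delta_1',\delta_2+j)$.

\paragraph{The error.}
Since $\alpha_P(\Theta)=\alpha_P-\eps/\beta_P$, Taylor expansion gives
\[
H'(\alpha_P,\beta_P)=(-\beta_P)^j\,[\eps^j]\,\widehat G(\alpha_P(\Theta),\beta_P).
\]
Hence $z'_P-H'(\alpha_P,\beta_P)$ is $(-\beta_P)^j$ times the coefficient of $\eps^j$ in
\[
\sum_{u,\omega}\rho_{u,P,\omega}(\Theta)J_u(y_P\omega)
+\sum_u\big(Y_{u,P}-\widehat G_u(\alpha_P(\Theta),\beta_P)\big)
+D(\alpha_P(\Theta)).
\]
The coefficients of the first sum are known light combinations of $\mathcal C'_P$. Those of the second are known light combinations of $\Delta^{-2}\mathcal B$, by~\eqref{eq:first}. The same holds for the last term, because each $\Delta\alpha_P(T)^i$ is light. Since $|\beta_P|^j\le|\tau|^{O(W)}$, the error is a known light combination of $\mathcal C'_P$.
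\end{proof}

\begin{corollary}\label{cor:products}
Every polynomial of degree at most $d$ in the derivatives $f^{[i]}(U)$, where $0\le i<k$ and $f$ ranges over the message polynomials, is shareable in bidegree $(\delta,\delta)$.
\end{corollary}
\begin{proof}
A constant $\Phi$ is shareable in bidegree $(0,0)$, with $z_{c,P}=c\Phi$ and no error. Shareability is preserved by scalar multiples, by rescaling $c$. It is preserved by sums of $O(1)$ terms, by adding the shares and concatenating the chains, headers and hints.

We prove the following by induction on $t\le d$. If $\Psi$ is a product of $t$ derivatives of message polynomials, of total order $m$, and $m+j\le\delta$, then $\Psi^{[j]}$ is shareable in bidegree $(t(k-1),m+j)$. For $t=0$, the polynomial $\Psi^{[j]}$ is constant.

For the inductive step, multiply the identity $\Psi(U)=\sum_l(-\eps)^l\Psi^{[l]}(U+\eps)$ by $f(U+\eps)$ and compare coefficients of $\eps^i$. This gives $\Psi f^{[i]}=\sum_{l\le i}(-1)^l(f\Psi^{[l]})^{[i-l]}$, and therefore
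\[
\big(\Psi f^{[i]}\big)^{[j]}=\sum_{l\le i}(-1)^l\binom{i-l+j}{j}\big(f\,\Psi^{[l]}\big)^{[i-l+j]} .
\]
Suppose that $t<d$ and $m+i+j\le\delta$. By the inductive hypothesis and Lemma~\ref{lem:key}, each term on the right is shareable in bidegree $((t+1)(k-1),m+i+j)$. This completes the induction.

Every monomial of the given polynomial has total order at most $d(k-1)=\delta$, so the case $j=0$ proves the corollary.
\end{proof}

\section{Proof of Main Theorem}

\subsection{Recovering the Value}

\begin{lemma}\label{lem:recover}
In either setting and on any grid, every polynomial $g$ over $K$ of degree at most $d$ in the coefficients of the message can be computed by downloading $(1+o(1))L/(n-\delta)^2$ digits from each server.
\end{lemma}
\begin{proof}
Let $\Phi$ be obtained from $g$ by replacing each $f_i$ with $f^{[i]}(U)$. Then $x=\Phi(0)$ is the desired value. Apply Corollary~\ref{cor:products} with $c=1$. The servers send their headers and hints, which take $o(L)$ digits. Server $P$ now holds $z_P=H(\alpha_P,\beta_P)+\rho_P$, where the user knows $\rho_P$, the polynomial $H$ has bidegree $(\delta,\delta)$, and $H(0,0)=x$.

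Put $m=n-\delta$ and $\gamma_P=\ell_a(\theta)\,\ell'_b(\eta)$. For $0\le i,j<m$ we claim that
\begin{equation}\label{eq:repair}
\theta^i\eta^jx=\sum_{P=(a,b)}a^ib^j\,\gamma_P\,(z_P-\rho_P).
\end{equation}
Fix $b$ and let $\beta=b-\eta$. The polynomial $Z^iH((Z-\theta)/\beta,\beta)$ has degree less than $n$, so $\sum_a\ell_a(\theta)\,a^iH(\alpha_P,\beta)=\theta^iH(0,\beta)$. The polynomial $Z^jH(0,Z-\eta)$ also has degree less than $n$, so $\sum_b\ell'_b(\eta)\,b^jH(0,b-\eta)=\eta^jx$. Together these give~\eqref{eq:repair}.

For each $\lambda=\theta^{mi'}\eta^{mj'}$ with $0\le i'<N/m$ and $0\le j'<N/(mW)$, server $P$ sends the first $W+C_0$ digits of $\fr{\lambda\gamma_Pz_P}$, where $C_0$ is a large constant. The number of digits is
\[
\lceil N/m\rceil\,\lceil N/(mW)\rceil\,(W+C_0)=(1+o(1))L/m^2 .
\]
The coefficients $a^ib^j$ have absolute value at most $|\tau|^{O(1)}$. By~\eqref{eq:repair}, the user obtains $\fr{\lambda\theta^i\eta^jx}$ modulo $R$, up to an error less than $1/(4|\eta|)$. Since $\theta=\eta^{N/W}$, the multipliers $\lambda\theta^i\eta^j$ include every $\eta^l$ with $0\le l<N^2/W$.

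Suppose that $x$ and $x'$ both fit these approximations. Let $\zeta=\fr{x}-\fr{x'}$, and let $\|\cdot\|$ denote the distance to $R$. Then $\|\eta^l\zeta\|<1/(2|\eta|)$ for each $l<N^2/W$, which implies $\|\eta^{l+1}\zeta\|=|\eta|\,\|\eta^l\zeta\|$. Hence $\|\zeta\|<|\tau|^{-N^2}\le1/|\pi|$. As $\pi\zeta\in R$, this forces $\zeta\in R$, that is, $x=x'$.
\end{proof}

\subsection{All Fields and All Dense Server Sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\kappa>0$. We show that the $o(1)$ term is at most $\kappa$ for large $q$. In the polynomial setting, $K=\F_q$ and $L=e$, and Lemma~\ref{lem:recover} is uniform in $p$. Rounding each server's response up to whole bits costs at most $n^2$ bits. So there is an $e_0$ such that the bound holds whenever $e\ge e_0$.

If $e<e_0$ and $q$ is large, then $p$ is large, and we use the integer setting. Expand $f$ in a basis of $\F_q$ over $\F_p$, obtaining a list of $e$ polynomials over $\F_p$. The server at $\alpha_P\in\F_p$ knows the value of each of them. Each of the $e$ coordinates of $g(\f)$ is a polynomial over $\F_p$ of degree at most $d$ in their coefficients. Applying Lemma~\ref{lem:recover} to each coordinate costs $(1+o(1))(n/(n-\delta))^2\,e\log p$ bits in total.
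\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Fix $n>\delta$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST54}, there is an $n_0$ such that every subset of an $n_0\times n_0$ grid of density at least $\sigma/2$ contains an $n\times n$ subgrid. Take an $n_0\times n_0$ grid in the setting used above for $\F_q$. For uniformly random $\zeta\in\F_q^*$ and large $q$, each $\zeta\alpha_P$ lies in $S$ with probability at least $\sigma/2$. So for some $\zeta$ there is an $n\times n$ subgrid with all $\zeta\alpha_P\in S$.

These servers hold the values of $f(\zeta x)$ at the points $\alpha_P$, and $g(\f)$ has degree at most $d$ in the coefficients of $f(\zeta x)$. The preceding proof applies to any grid, and gives bandwidth $((n/(n-\delta))^2+o(1))\log q$. Since $n$ is arbitrary, the upper bound follows.

Conversely, by the Schwartz--Zippel lemma, a nonconstant $g$ takes each value on at most a $d/q$ fraction of the messages. It therefore takes at least $q/d$ values, and needs at least $\log q-\log d$ bits.
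\end{proof}

\section{Necessity of High-Degree Local Computation}

We now prove Theorem~\ref{thm:degree}. For the lower bounds, set the $k-d$ unused message symbols to zero, and call the others $x=(x_1,\dots,x_d)$. The encoding is $\F_p$-linear. A transcript of $t$ symbols is therefore a map $\Lambda=(\Lambda_1,\dots,\Lambda_t):\F_q^d\to\F_p^t$ in which each $\Lambda_z$ has degree at most that of the corresponding leakage function.

\begin{proof}[Proof of Theorem~\ref{thm:degree}(a)]
Let $x_{ij}$ be the coordinates of $x_i$ over $\F_p$. The indicator function of the event $x_1\cdots x_d\ne0$ is
\[
\prod_{i=1}^d\Big(1-\prod_{j=1}^e\big(1-x_{ij}^{p-1}\big)\Big).
\]
This polynomial has degree less than $p$ in each variable and total degree $de(p-1)$. So no polynomial of smaller degree represents the same function. The function is determined by $\Lambda$, so it is a polynomial in $\Lambda_1,\dots,\Lambda_t$ of degree at most $p-1$ in each. Hence $de(p-1)\le(p-1)\sum_z\deg\Lambda_z$.
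\end{proof}

For quadratic leakage we count collisions. Let $\overline{\F}$ be the algebraic closure of $\F_q$. We use a standard consequence of the B\'ezout inequality~\cite{Hei83}: if an algebraic set in $\overline{\F}^d$ has dimension $m$ and is defined by equations of degree at most $d$, then it contains at most $d^dq^m$ points of $\F_q^d$.

\begin{lemma}\label{lem:coset}
Let $y\in\F_q^d$ have exactly $w$ nonzero coordinates. Let $Z\subseteq\F_q^d$ be a coset of an additive subgroup, on which $\prod_i(x_i+y_i)=\prod_ix_i$. Suppose that these products are nonzero at some $x^*\in Z$. Then $|Z|\le d^dq^{\,d-\lceil w/2\rceil}$.
\end{lemma}
\begin{proof}
Write $Z=x^*+V$. Let $\mathcal I$ be the space of polynomials over $\overline\F$ of degree at most $d$ that vanish on $V$, and let $G\supseteq V$ be their common zero set. The space $\mathcal I$ is invariant under translation by $V$. So for $\phi\in\mathcal I$ and $v\in G$, the translate $\phi(\cdot+v)$ vanishes on $V$, and hence lies in $\mathcal I$. It follows that $G+G\subseteq G$. In characteristic $p$, this makes $G$ an algebraic group.

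The product identity holds on $x^*+G$, because it has degree at most $d$. Let $G^\circ$ be the identity component of $G$, and let $J$ be the support of $y$. No $x_i$ or $x_i+y_i$ vanishes identically on the irreducible set $C=x^*+G^\circ$. We may therefore cancel the factors with $i\notin J$, obtaining
\begin{equation}\label{eq:cancel}
\prod_{i\in J}(x_i+y_i)=\prod_{i\in J}x_i\qquad\text{on }C.
\end{equation}

If $x_i$ is nonconstant on $C$, then the $i$th coordinate is a surjective homomorphism $G^\circ\to\overline\F$. Let $G_i$ be the identity component of its kernel, which has codimension one. Suppose also that $i\in J$. Then $x_i$ vanishes on some coset of $G_i$ in $C$. This coset is irreducible, so by~\eqref{eq:cancel} some factor $x_j+y_j$ with $j\in J$ vanishes on all of it. Here $j\ne i$, since $y_i\ne0$. Also $x_j$ is nonconstant on $C$, since $x_j^*+y_j\ne0$. Comparing dimensions gives $G_j=G_i$.

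Thus there are at most $\lfloor w/2\rfloor+d-w$ distinct groups $G_i$. Project $G^\circ$ onto one coordinate for each of them. The identity component of the kernel lies in every $G_i$, so it is trivial. Hence $\dim G\le d-\lceil w/2\rceil$, and the point count above finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(b)]
By the Cauchy--Schwarz inequality, at least $(q-1)^{2d}/p^t$ ordered pairs $(x,x+y)$ of points of $(\F_q^*)^d$ have equal transcripts. For fixed $y$, the map $x\mapsto\Lambda(x+y)-\Lambda(x)$ is affine over $\F_p$. Its zero set is therefore empty or a coset, and the two products agree on it because the scheme is correct. Applying Lemma~\ref{lem:coset} to each $y$ that occurs,
\[
\frac{(q-1)^{2d}}{p^t}\le\sum_{w=0}^d\binom dw q^w\cdot d^dq^{\,d-\lceil w/2\rceil}\le(2d)^dq^{\,d+\lfloor d/2\rfloor}.
\]
Since $q-1\ge q/2$, we get $p^t\ge q^{\lceil d/2\rceil}/(8d)^d$.
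\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(c)]
In the polynomial setting, integer parts, fractional parts and digits are all $\F_p$-linear. Hence so are windows, frames, sketches and the operators $J_u$. The only non-linear operation that a server performs in Lemma~\ref{lem:key} is multiplication by $y_P$. One application of that lemma thus raises the degrees of the chain, header, shares and hints by at most one.

For a polynomial of degree at most $r$, Corollary~\ref{cor:products} nests these applications to depth at most $r$. The remaining downloads in Lemma~\ref{lem:recover} are linear in the shares. So that scheme has leakage degree $r$. Split the product into $\lceil d/r\rceil$ factors of degree at most $r$, compute each factor separately, and let $n$ be arbitrarily large.
\end{proof}

The last sentence of Theorem~\ref{thm:degree} follows from these three parts and, when $r\ge d$, from the trivial bound $t_r\ge\log q$.

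\appendix
\section{Leakage Resilience of Multiplicative Shamir Sharing}

We use Weil's bound \cite[Theorem 5.41]{LN97}. Let $\chi$ be a multiplicative character of $\F_q$ of order $m>1$. If a monic polynomial $F$ is not an $m$th power and has $D$ distinct roots in its splitting field, then $|\sum_x\chi(F(x))|\le(D-1)\sqrt q$. We set $\chi(0)=0$ for every character.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $g(\f)=f_0\cdots f_{k-1}$. Split $S$ into sets $S_1,\dots,S_c$ of size at most $\lfloor k/2\rfloor$. Let $V_j$ be the space of messages whose polynomials vanish on $S_j$. Fix a transcript. Its indicator function factors as $I=I_1\cdots I_c$, where $I_j$ is $\{0,1\}$-valued and invariant under translation by $V_j$.

For any complex function $G$ on $\F_q^k$, the Cauchy--Schwarz inequality gives
\[
|\mathbb E_\f\, I_1(\f)G(\f)|^2=|\mathbb E_\f\, I_1(\f)\,\mathbb E_{v\in V_1}G(\f+v)|^2\le\mathbb E_{v\in V_1}\mathbb E_\f\, G(\f)\overline{G(\f+v)} .
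\]
Let $\chi$ be a nontrivial character. We apply this step once for each $V_j$, and then use the fact that $\chi(g(\f))$ factors over the coordinates. The result is
\begin{equation}\label{eq:box}
|\mathbb E_\f\,\chi(g(\f))I(\f)|^{2^c}\le
\mathbb E_{v_1\in V_1,\dots,v_c\in V_c}\prod_{i<k}\Big|\mathbb E_{x\in\F_q}\prod_{J\subseteq[c]}\chi_J\Big(x+\sum_{j\in J}v_{j,i}\Big)\Big|,
\end{equation}
where $\chi_J=\chi$ for even $|J|$ and $\chi_J=\overline\chi$ for odd $|J|$.

The space $V_j$ consists of the multiples of $\prod_{\alpha\in S_j}(x-\alpha)$ of degree less than $k$. This polynomial has nonzero constant term, and $\dim V_j\ge\lceil k/2\rceil$. So the entries $v_{j,i}$ with $i<\lceil k/2\rceil$ are independent and uniform. We bound the other factors in~\eqref{eq:box} by $1$.

Fix $i<\lceil k/2\rceil$. With probability at least $1-2^c/q$, no nonempty sum $\sum_{j\in J}v_{j,i}$ vanishes. In that case, writing $\overline{\chi(z)}=\chi(z^{q-2})$, the inner product is $\chi(F(x))$ for a monic $F$ with at most $2^c$ distinct roots and a simple root at $0$. By Weil's bound, the $i$th factor has expectation at most $2^c/q+2^c/\sqrt q\le q^{-1/4}$. Hence
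\[
|\mathbb E_\f\,\chi(g(\f))I(\f)|\le q^{-k/2^{c+3}} .
\]

By orthogonality of characters, the probability of our transcript under the secret $\gamma$ is
\[
\Big(\frac q{q-1}\Big)^k\sum_\chi\overline{\chi(\gamma)}\;\mathbb E_\f\,\chi(g(\f))I(\f).
\]
The term of the trivial character does not depend on $\gamma$. Also $(q/(q-1))^k\le q^{k/2^{c+4}}$, by the assumption on $q$. So the probabilities under two secrets differ by at most $2q^{\,1-k/2^{c+4}}$. Summing over the $2^t$ transcripts and halving gives the bound on the statistical distance. For a scheme that computes $g$, this distance is $1$, which gives the bound on the bandwidth.
\end{proof}

\end{document}
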